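# NON-LINEAR SYSTEMS WITH JACOBIANS IN A MATRIX BALL HAVE THE SAME WORST-CASE MATRIX-FREE COST AS LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider systems $F(u)=0$ whose Jacobians stay in a ball of matrices, for example Lipschitz, possibly non-differentiable, perturbations of a linear map. The ball is only known to belong to a bounded family closed under direct sums and orthogonal changes of variables, so that the worst case is taken over all dimensions. We prove that the best reduction of the residual, or of the error, that $m$ evaluations of $F$ can guarantee is exactly the ideal GMRES value of the linear systems in the family. Explicit multistage schemes come arbitrarily close to this value from every starting point. No adaptive or randomized method does better, even with exact Jacobian–vector products. The proof shows more generally that a fixed-coefficient algorithm can be rearranged, without extra evaluations, so that its worst-case bound over linear maps in such balls holds for non-linear maps with an arbitrarily small loss. For Lipschitz perturbations we also determine the optimal asymptotic rate and, when convergence is possible, the exact limiting accuracy under bounded errors in $F$.

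KEY WORDS: non-linear system; matrix-free method; ideal GMRES; restarting; optimal complexity; pseudospectrum

## 1. INTRODUCTION

Implicit flow solvers often have access to a system $F(u)=0$ only through its residual. The usual approach is Newton's method with a Krylov solver in which difference quotients replace the products with the Jacobian.[1,2] Choquet and Erhel[3] analysed this approach with restarted GMRES. Extending an argument of Brown,[1] they identified each cycle with an exact cycle for a perturbed linear system, and they deduced local linear convergence. Three losses appear in that analysis. The bound on the perturbation grows like $\sqrt m$ with the cycle length $m$. The residual which is minimized is not the true one. Finally, the Jacobian must be Lipschitz continuous, although upwind fluxes are not differentiable everywhere.

We ask how much of this is unavoidable. How many more evaluations does a non-linear system need than the linear systems formed with its possible Jacobians? We show that it needs none when the Jacobians range over a ball. The simplest case is

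$$\|F(u)-F(v)-A(u-v)\|\leqslant\eta\|u-v\|\quad\text{for all }u,v. \tag{1}$$

The matrix $A$ is unknown and may be non-symmetric or indefinite, and $\eta$ need not be small. We only know that $A$ lies in a bounded set $\mathcal A$ of matrices of arbitrary orders, closed under direct sums and orthogonal similarity. Such a set may be described by bounds on the norm and the field of values, or it may be generated by one matrix. Our main result (Theorem 3) says that the infimum, over all methods using $m$ evaluations, of the worst-case reduction of the non-linear residual is

$$\rho_m=\inf_{\deg p\leqslant m,\ p(0)=1}\ \ \sup_{A\in\mathcal A,\ \|E\|\leqslant\eta}\|p(A+E)\|. \tag{2}$$

This is the ideal GMRES problem[4] for the linear members of the class. The equality holds for every $m$, for the error as well as the residual, and for general balls $\{A+LER:\|E\|\leqslant1\}$. The competing methods may be randomized and may use exact products with the Jacobian, though not with its transpose.

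The upper bound rests on a statement about arbitrary fixed-coefficient algorithms (Proposition 1 and Theorem 1), which may call several different maps. It has two further consequences for the class (1). The optimal asymptotic rate is determined by the $\eta$-pseudospectrum of $\mathcal A$. Moreover, if some $\rho_m<1$ and $F$ is evaluated with errors of size $\varepsilon$, first-order differences suffice to approach the best accuracy that the data allow (Theorem 4).

For linear systems, the link between matrix–vector complexity and polynomial approximation is classical,[5] and lower bounds have recently been extended to randomized methods.[6,7] The theory of inexact Krylov methods bounds the gap between the computed and true residuals,[8,9] and pseudospectra bound the effect of one fixed perturbation on GMRES.[10] For differentiable non-linear maps, linear convergence factors are known to hold asymptotically near the solution.[11]

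The closest global results that we know concern a scalar centre $A$. Park and Ryu[12] found the exact complexity of contractive fixed-point problems, and Jang and Ryu[13] showed that derivatives do not help deterministic methods there. They compare the final residual with the initial error, a mixed criterion which we do not treat. Lessard and Seiler[14] obtained the best rate of stationary methods for a scalar sector. In time integration, Hairer and Türke[15] realized A-stable stability functions by non-linearly stable implicit methods, whereas the usual explicit methods are much less contractive for non-linear problems than for linear ones.[16] Theorem 2(b) is an explicit counterpart of their result.

Our separation argument is a lossless S-procedure of a type known in robust control.[17,18] It produces a full matrix multiplier, which is valid only for a fixed linear perturbation. The step that gives non-linear results is to factor this multiplier into triangular matrices and to use the factor to choose the points at which $F$ is evaluated.

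Section 2 defines the schemes and proves the rearrangement theorem. Section 3 establishes convergence and optimality. Section 4 deals with errors in $F$, Section 5 gives examples and Section 6 concludes.

All norms are Euclidean or spectral, and $\sigma_{\min}$ denotes the smallest singular value. Matrices and polynomials are real unless stated otherwise.

## 2. NUMERICAL METHOD

**Definition 1**

A *model* is a triple $(A,L,R)$ of $N\times N$ matrices. Its *ball* is $\{A+LER:\|E\|\leqslant1\}$. A map $F:\mathbb R^N\to\mathbb R^N$ *obeys* the model if for all $u,v$ there is a vector $w$ with

$$F(u)-F(v)=A(u-v)+Lw,\qquad\|w\|\leqslant\|R(u-v)\|. \tag{3}$$

A *family* $\mathcal M$ is a non-empty set of models of arbitrary orders $N$ which is bounded in norm and closed under direct sums and under simultaneous orthogonal similarity. A map is *admissible* if it obeys some model of the family.

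Condition (1) corresponds to the models $(A,I,\eta I)$. Since a ball is convex and compact, a Lipschitz map obeys the model whenever its Jacobian lies in the ball almost everywhere. All admissible maps share a common Lipschitz constant.

Let $\mathcal B$ be the union of the balls of $\mathcal M$. This set is also bounded and closed under direct sums and orthogonal similarity. Let $\mathcal P_m$ be the set of polynomials of degree at most $m$ with $p(0)=1$. Extending (2), we put

$$\|p\|_{\mathcal M}=\sup_{B\in\mathcal B}\|p(B)\|,\qquad\rho_m=\inf_{p\in\mathcal P_m}\|p\|_{\mathcal M}.$$

The solvers that we construct have the following form.

**Algorithm. Multistage($m$)**

```
* the coefficients a(k,j) are fixed in advance;
choose u_0;
until convergence do
   for k = 1, ..., m do
      u_k := u_0 + a(k,0) F(u_0) + ... + a(k,k-1) F(u_{k-1});
   endfor
   u_0 := u_m;
enddo
```

A cycle is one step of an explicit Runge–Kutta method. Like a cycle of GMRES($m$), it uses $m$ evaluations and about $m$ stored vectors. If $F$ is affine with matrix $B$, then $F(u_m)=p(B)F(u_0)$ for a fixed $p\in\mathcal P_m$, which we call the polynomial of the scheme. Many schemes share the same polynomial, and our task is to choose among them.

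It is useful to work in a wider setting. A *program* for maps $F_1,\dots,F_\nu$ consists of labels $a(1),\dots,a(m)\in\{1,\dots,\nu\}$ and scalars $h_{ji}$, $c_i$. From an input $x_0$ it computes

$$s_j=\sum_{i=0}^{j-1}h_{ji}x_i,\qquad x_j=F_{a(j)}(s_j)\quad(j=1,\dots,m),\qquad y=\sum_{i=0}^m c_ix_i. \tag{4}$$

In the rest of this section a model consists of $\nu$ triples $(A_a,L_a,R_a)$ of the same order, one for each map, and families are defined as before. The *linear gain* $\theta_0$ of the program is the supremum of $\|y\|/\|x_0\|$ over all models of the family, all inputs $x_0\ne0$ and all linear maps $F_a$ in the corresponding balls.

### 2.1. Equivalence with a fixed linear perturbation

A *trajectory* is obtained by choosing a model of the family and arbitrary vectors $x_0,w_1,\dots,w_m$, and by replacing the calls in (4) with

$$x_j=A_{a(j)}s_j+L_{a(j)}w_j.$$

Let $\mathcal T$ be the set of non-singular upper triangular $m\times m$ matrices with $T_{ij}=0$ whenever $a(i)\ne a(j)$.

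**Proposition 1**

Let $\theta>\theta_0$. There is a non-empty open set of matrices $T\in\mathcal T$ such that every trajectory satisfies

$$\|y\|^2+\sum_{j=1}^m\Big(\Big\|R_{a(j)}\sum_{i=1}^jT_{ij}s_i\Big\|^2-\Big\|\sum_{i=1}^jT_{ij}w_i\Big\|^2\Big)\leqslant\theta^2\|x_0\|^2. \tag{5}$$

Thus it is enough to control the perturbation along $m$ suitable combinations of the arguments, the $j$th of which is available at step $j$. The proof uses two lemmas. Let $\mathcal S$ be the space of symmetric $m\times m$ matrices whose $(i,j)$ entry vanishes when $a(i)\ne a(j)$. With a trajectory we associate $D\in\mathcal S$ defined by

$$D_{ij}=(R_as_i)^{\mathrm T}(R_as_j)-w_i^{\mathrm T}w_j\qquad\text{if }a(i)=a(j)=a.$$

**Lemma 1**

There is a constant $K$, depending only on the program and the family, such that for all $\delta>0$ every trajectory with $\|x_0\|=1$ and $D\succeq-\delta I$ satisfies $\|y\|\leqslant\theta_0+K\sqrt\delta$.

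*Proof.* Fix a label $a$. Let $S$ and $W$ be the matrices whose columns are the $s_j$ and the $w_j$ with $a(j)=a$. By hypothesis,

$$\|W\xi\|^2\leqslant\|R_aS\xi\|^2+\delta\|\xi\|^2\quad\text{for all }\xi.$$

Hence $(R_aS\xi,\sqrt\delta\,\xi)\mapsto W\xi$ is a linear map of norm at most one on a subspace. Extending it by zero on the orthogonal complement, we obtain

$$W=E_aR_aS+\sqrt\delta\,E_a',\qquad\|E_a\|\leqslant1,\quad\|E_a'\|\leqslant1.$$

The matrix $B_a=A_a+L_aE_aR_a$ lies in the $a$th ball, and

$$\|x_j-B_{a(j)}s_j\|\leqslant\sqrt\delta\,\|L_{a(j)}\|.$$

The family is bounded. By induction on $j$, each $x_j$ therefore differs by $O(\sqrt\delta)$ from the vector computed by (4) with $F_a=B_a$ and the same input, with a uniform constant. The same holds for $y$. □

**Lemma 2**

Let $\theta>\theta_0$. There is a non-empty open set of positive definite $P\in\mathcal S$ such that every trajectory satisfies

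$$\|y\|^2+\operatorname{tr}(PD)\leqslant\theta^2\|x_0\|^2. \tag{6}$$

*Proof.* Choose $\delta>0$ so that $\theta_1=\theta_0+K\sqrt\delta<\theta$.

1. Let $\mathcal C\subset\mathbb R\times\mathcal S$ be the set of pairs $(\|y\|^2,D)$ given by trajectories with $\|x_0\|=1$. Take two such trajectories, multiply them by $\sqrt t$ and $\sqrt{1-t}$, and stack them. The result is a trajectory of the direct sum of the two models, its input has norm one, and its pair is the corresponding convex combination. Hence $\mathcal C$ is convex.

2. By Lemma 1, $\mathcal C$ does not meet the open convex set
$$\mathcal O=\{(t,D):t>\theta_1^2,\ D\succ-\delta I\}.$$
There is therefore a non-zero functional $\lambda t+\operatorname{tr}(P_1D)$, with $P_1\in\mathcal S$, whose supremum over $\mathcal C$ is at most its infimum over $\mathcal O$. This infimum is finite only if $\lambda\geqslant0$ and $P_1\succeq0$. We obtain
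$$\lambda\|y\|^2+\operatorname{tr}(P_1D)\leqslant\lambda\theta_1^2-\delta\operatorname{tr}P_1\quad\text{on }\mathcal C.$$
A trajectory with all $w_j=0$ has $D\succeq0$, which excludes $\lambda=0$. We normalize $\lambda=1$. By homogeneity, and by continuity when $x_0=0$, inequality (6) holds with $P_1$ and $\theta_1$.

3. Since the family is bounded, there is a constant $K_1$ such that every trajectory satisfies
$$\|R_{a(j)}s_j\|^2\leqslant K_1\Big(\|x_0\|^2+\sum_{i<j}\|w_i\|^2\Big).$$
Define $\omega_j=1+K_1\sum_{i>j}\omega_i$ for $j=m,\dots,1$, and put $P_2=\operatorname{diag}(\omega_j)$ and $K_2=K_1\sum_j\omega_j$. Then
$$\operatorname{tr}(P_2D)\leqslant K_2\|x_0\|^2-\sum_j\|w_j\|^2.$$
Every entry of $D$ is at most $(K_1+1)(\|x_0\|^2+\sum_j\|w_j\|^2)$ in modulus. Hence, for all $Z$ in some open neighbourhood of zero in $\mathcal S$,
$$P_2+Z\succ0,\qquad\operatorname{tr}((P_2+Z)D)\leqslant(K_2+1)\|x_0\|^2.$$
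With $\beta=(\theta^2-\theta_1^2)/(K_2+1)$, the matrices $P=P_1+\beta(P_2+Z)$ form the required open set. □

*Proof of Proposition 1.* Every positive definite $P\in\mathcal S$ can be written as $TT^{\mathrm T}$ with $T\in\mathcal T$: apply the Cholesky factorization to the block of each label, with the indices in reverse order. Since $T\mapsto TT^{\mathrm T}$ is continuous, the inverse image of the set in Lemma 2 is open and non-empty. For $P=TT^{\mathrm T}$, inequality (6) is (5). □

### 2.2. Rearrangement of a program

**Theorem 1**

Let a program have linear gain $\theta_0$ on a family, and let $\theta>\theta_0$. There is a second program, with the same sequence of labels, which has the following properties.

(a) The two programs give the same output when all the $F_a$ are affine. For arbitrary maps, they give the same output at every input for which the first program evaluates each $F_a$ at only one point.

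(b) Whenever $F_1,\dots,F_\nu$ obey a model of the family, the output of the second program is a $\theta$-Lipschitz function of its input.

*Proof.* By openness, we may choose $T$ in Proposition 1 with non-zero column sums $t_j$. Put $\tilde T_{ij}=T_{ij}/t_j$. The second program forms $s_j$ and $y$ as in (4), but obtains $x_j$ from

$$\tilde s_j=\sum_{i=1}^j\tilde T_{ij}s_i,\qquad f_j=F_{a(j)}(\tilde s_j),\qquad\sum_{i=1}^j\tilde T_{ij}x_i=f_j. \tag{7}$$

Each $x_j$ with $j\geqslant1$ is a fixed combination of $f_1,\dots,f_j$. Thus (7) is a program in the variables $x_0,f_1,\dots,f_m$.

The columns of $\tilde T$ sum to one. In both cases of (a), the arguments of the first program therefore satisfy

$$F_{a(j)}\Big(\sum_i\tilde T_{ij}s_i\Big)=\sum_i\tilde T_{ij}F_{a(j)}(s_i).$$

Hence its vectors $x_j$ solve (7), which proves (a).

Now replace the calls in (7) by $f_j=A_{a(j)}\tilde s_j+L_{a(j)}\tilde w_j$, with arbitrary vectors $\tilde w_j$. Define the $w_j$ by $\sum_i\tilde T_{ij}w_i=\tilde w_j$. Since $\tilde T$ only couples equal labels,

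$$\sum_i\tilde T_{ij}\,(x_i-A_{a(i)}s_i-L_{a(i)}w_i)=0\qquad(j=1,\dots,m).$$

As $\tilde T$ is non-singular, we have a trajectory, and (5) becomes

$$\|y\|^2+\sum_{j=1}^mt_j^2\big(\|R_{a(j)}\tilde s_j\|^2-\|\tilde w_j\|^2\big)\leqslant\theta^2\|x_0\|^2. \tag{8}$$

By (3), the difference between two runs of (7) is of this form with $\|\tilde w_j\|\leqslant\|R_{a(j)}\tilde s_j\|$. The sum in (8) is then non-negative, which proves (b). □

**Remark 1**

The rearrangement preserves the coefficient of $x_0$ in the output. If $x_0$ has the same coefficient in all the arguments of $F_a$, that coefficient is preserved too, because the columns of $\tilde T$ sum to one.

## 3. CONVERGENCE ANALYSIS

We return to a single map $F$.

### 3.1. Global convergence

**Theorem 2**

Let $\mathcal M$ be a family, let $p$ have degree $m\geqslant1$ with $p(0)=1$, and let $\theta>\|p\|_{\mathcal M}$.

(a) There is an $m$-stage scheme with polynomial $p$ such that $\|F(u_m)\|\leqslant\theta\|F(u_0)\|$ for every admissible $F$ and every $u_0$.

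(b) There is an $m$-stage scheme with polynomial $p$ such that $u_0\mapsto u_m$ is $\theta$-Lipschitz for every admissible $F$. In particular, $\|u_m-u_*\|\leqslant\theta\|u_0-u_*\|$ whenever $F(u_*)=0$.

*Proof of (a).* Write $p(z)=\sum_ic_iz^i$. The program with $s_j=x_{j-1}$ and output $\sum_ic_ix_i$ has linear gain $\|p\|_{\mathcal M}$.

1. We first choose a polynomial basis. A matrix $T\in\mathcal T$ defines polynomials $\pi_j(z)=\sum_iT_{ij}z^{i-1}$ of exact degree $j-1$. We expand
$$\frac{p(z)-1}{z}=\sum_{j=1}^m\alpha_j\pi_j(z),\qquad\alpha=T^{-1}(c_1,\dots,c_m)^{\mathrm T}.$$
Each $\alpha_j$ is a rational function of $T$. It is not identically zero: since $c_m\ne0$, the last column of $T$ can be chosen so that $\alpha=(1,\dots,1)^{\mathrm T}$. The open set of Proposition 1 therefore contains a $T$ for which all $\alpha_j\ne0$. We fix such a $T$.

2. We next define the scheme. For $k=0,\dots,m$ put
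$$q_k=\sum_{j\leqslant k}\alpha_j\pi_j,\qquad p_k=1+zq_k.$$
Then $p_k$ has exact degree $k$, $p_0=1$ and $p_m=p$. There are unique coefficients with $q_k=\sum_{j<k}a_{kj}p_j$, and we set
$$u_k=u_0+\sum_{j<k}a_{kj}F(u_j).$$
If $F$ is affine with matrix $B$, induction gives $F(u_k)=p_k(B)F(u_0)$. The scheme thus has polynomial $p$.

3. Let $F$ obey $(A,L,R)\in\mathcal M$. Define a linear map $X$ on the polynomials of degree at most $m$ by $X(p_k)=F(u_k)$. Then $X(q_k)=u_k-u_0$. Taking consecutive differences gives
$$\alpha_kX(\pi_k)=u_k-u_{k-1},\qquad\alpha_kX(z\pi_k)=F(u_k)-F(u_{k-1}). \tag{9}$$
Since $\alpha_k\ne0$, condition (3) provides vectors $W(\pi_k)$ with
$$X(z\pi_k)=AX(\pi_k)+LW(\pi_k),\qquad\|W(\pi_k)\|\leqslant\|RX(\pi_k)\|.$$
Extend $W$ linearly to the polynomials of degree less than $m$. Then $x_j=X(z^j)$ and $w_j=W(z^{j-1})$ form a trajectory with input $F(u_0)$ and output $X(p)=F(u_m)$. The $k$th term of the sum in (5) is $\|RX(\pi_k)\|^2-\|W(\pi_k)\|^2\geqslant0$. This proves (a).

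*Proof of (b).* Take the program with $s_1=x_0$ and $s_j=x_0+x_{j-1}$ for $j\geqslant2$. For a linear map $B$ it gives $x_j=(B+\dots+B^j)x_0$. We can therefore choose an output, in which $x_0$ has coefficient one, equal to $p(B)x_0$ for all $B$. We apply Theorem 1. By Remark 1, the input has coefficient one in all the arguments and in the output of the new program, which is therefore a multistage scheme. Its polynomial is $p$, and like every multistage scheme it leaves the zeros of $F$ fixed. □

If $\theta<1$, both restarted schemes converge from every starting point. Indeed, $\|u_m-u_0\|$ is bounded by a constant times $\|F(u_0)\|$, so the restart points in (a) form a Cauchy sequence whose limit is a zero of $F$. By (b) this zero is unique. No line search is needed.

**Remark 2**

Relation (9) shows that scheme (a) is a finite difference Krylov method. Its directions are the $X(\pi_k)$ and its difference steps are the $\alpha_k$, which need not be small. Each quotient starts at the point where the previous one ended. The differences therefore add up to the true non-linear residual, and the residual gap studied in Reference 3 does not arise. The choice of the basis $\pi_k$ removes the factor $\sqrt m$.

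### 3.2. Optimality

A *method with $m$ evaluations* is given $u_0$ and may depend on the family and on $N$. It makes at most $m$ requests, each for a value $F(u)$ or for an exact product $F'(u)v$ where this exists, and returns a point $\hat u$. The requests and the output are arbitrary measurable functions of the earlier answers and of random numbers.

**Theorem 3**

For every family and every $m\geqslant1$,

$$\inf_{\text{methods}}\ \sup_{F,u_0}\frac{\mathbb E\|F(\hat u)\|}{\|F(u_0)\|}\;=\;\inf_{\text{methods}}\ \sup_{F,u_0,u_*}\frac{\mathbb E\|\hat u-u_*\|}{\|u_0-u_*\|}\;=\;\rho_m.$$

The infima are over methods with $m$ evaluations. The suprema are over admissible maps, their zeros $u_*$ and starting points for which the denominator is non-zero. The values do not change if the methods are restricted to multistage schemes or the maps to affine maps.

*Proof.* Theorem 2 gives the upper bounds, the polynomial $p=1$ corresponding to $\hat u=u_0$. We prove the lower bounds with affine maps. The argument combines a convexity argument familiar from ideal GMRES[19] with a reduction to block Krylov spaces in the spirit of References 6 and 7. We may assume $\rho_m>0$. Fix $0<\rho<\rho_m$.

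1. We find $B\in\mathcal B$ and a unit vector $b$ with
$$\|p(B)b\|\geqslant\rho\quad\text{for all }p\in\mathcal P_m. \tag{10}$$
The Gram matrices of $(b,Bb,\dots,B^mb)$, for $B\in\mathcal B$ and $\|b\|=1$, form a bounded set $\mathcal G$. It is convex because $\mathcal B$ is closed under direct sums. Identifying $p$ with its coefficient vector, we have $\|p\|_{\mathcal M}^2=\max_{G\in\bar{\mathcal G}}p^{\mathrm T}Gp$. The function $p^{\mathrm T}Gp$ is convex in $p$ and linear in $G$, and $\bar{\mathcal G}$ is compact. The minimax theorem gives $G_*\in\bar{\mathcal G}$ with $p^{\mathrm T}G_*p\geqslant\rho_m^2$ on $\mathcal P_m$. If $G_0$ is in the relative interior of $\mathcal G$, then $G=(1-t)G_*+tG_0$ belongs to $\mathcal G$ for $0<t<1$, and $p^{\mathrm T}Gp\geqslant(1-t)\rho_m^2$. A small $t$ gives (10).

2. We build a random problem. Let $d$ be the order of $B$ and let $n>2d(m+1)$. Identify $\mathbb R^{dn}$ with the $d\times n$ matrices under the Frobenius norm, and put $\hat BX=BX$ and $\hat b=be_1^{\mathrm T}$. Let $U$ be a uniformly distributed orthogonal transformation of $\mathbb R^{dn}$. We take $u_0=0$ and
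$$F(u)=U(\hat BU^{\mathrm T}u+f).$$
This map is admissible, since $\hat B$ is a direct sum of copies of $B$. For the residual we choose $f=\hat b$. For the error we choose $f=\hat B\hat b$ and $u_*=-U\hat b$. The denominator is one in both cases.

3. Fix the random numbers of the method. Every answer has the form $U\hat BU^{\mathrm T}v$ or $U(\hat BU^{\mathrm T}v+f)$. We reveal $U$ only as it is needed. At any time $U$ is known on a subspace $V$, initially zero. Given all that has been revealed, its restriction to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$.

   At the $k$th request we draw an independent standard Gaussian $d\times n$ matrix $\Gamma_k$. If $v$ has a non-zero component orthogonal to $UV$, then $U^{\mathrm T}$ sends that component to a uniformly distributed direction in $V^\perp$. We realize this direction as the projection of $\Gamma_k$ on $V^\perp$ and add it to $V$. We then add $\hat BU^{\mathrm T}v$ or $\hat BU^{\mathrm T}v+f$ to $V$ and reveal its image under $U$, which is the answer. At the end we reveal $U^{\mathrm T}\hat u$ in the same way, using $\Gamma_{m+1}$.

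   Let $Z\subset\mathbb R^n$ be the span of all the rows of $\Gamma_1,\dots,\Gamma_{m+1}$. Let $\mathcal W$ be the space of $d\times n$ matrices with rows in $Z$. It contains every $\Gamma_k$ and is invariant under $\hat B$. By induction, after $k$ requests,
$$V\subset\operatorname{span}(f,\hat Bf,\dots,\hat B^{k-1}f)+\mathcal W.$$
The vector $U^{\mathrm T}\hat u$ belongs to this space with $k=m$.

4. It follows that $U^{\mathrm T}F(\hat u)$ in the first case, and $U^{\mathrm T}(\hat u-u_*)$ in the second, has the form
$$p(B)be_1^{\mathrm T}+X,\qquad p\in\mathcal P_m,\quad X\in\mathcal W.$$
Let $\Pi$ be the orthogonal projector onto $Z^\perp$. Multiplication by $\Pi$ on the right removes $X$ and does not increase the norm. By (10), the norm is at least $\rho\|\Pi e_1\|$. Since $Z$ is a uniformly distributed subspace of dimension $d(m+1)$,
$$\mathbb E\|\Pi e_1\|\geqslant\mathbb E\|\Pi e_1\|^2=1-d(m+1)/n.$$

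We now average over the random numbers of the method. For some $U$ the expected ratio is at least $\rho(1-d(m+1)/n)$. Letting $n\to\infty$ and then $\rho\to\rho_m$ completes the proof. □

The lower bound applies to every Newton–Krylov method based on these requests, whatever its tolerances, restarting strategy or order of differencing.

### 3.3. Asymptotic rate

Let

$$\Lambda=\Big\{z\in\mathbb C:\inf_{B\in\mathcal B}\sigma_{\min}(zI-B)=0\Big\}.$$

Theorem 3 allows us to carry the classical linear theory[20] over to non-linear systems.

**Corollary 1**

The optimal factor per evaluation is

$$\rho_\infty:=\lim_{m\to\infty}\rho_m^{1/m}=\inf_{m\geqslant1}\ \inf_{p\in\mathcal P_m}\Big(\max_{\Lambda}|p|\Big)^{1/m}.$$

If zero lies in the unbounded component of $\mathbb C\setminus\Lambda$, then $\rho_\infty<1$. Otherwise $\rho_m=1$ for every $m$, so that no number of evaluations independent of $N$ guarantees a reduction factor below one. For the class (1), $\Lambda$ is the pseudospectrum

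$$\Lambda=\Big\{z:\inf_{A\in\mathcal A}\sigma_{\min}(zI-A)\leqslant\eta\Big\}. \tag{11}$$

*Proof.* Let $\mathbf B$ be the direct sum of all $B\in\mathcal B$, a bounded operator on a complex Hilbert space. Its spectrum is $\Lambda$, and $\|p(\mathbf B)\|=\|p\|_{\mathcal M}$. The limit exists because $\rho_{m+n}\leqslant\rho_m\rho_n$. The spectral mapping theorem and the spectral radius formula give

$$\|p\|_{\mathcal M}\geqslant\max_\Lambda|p|=\lim_{n\to\infty}\|p^n\|_{\mathcal M}^{1/n},$$

which proves the formula for $\rho_\infty$. By Runge's theorem and the maximum principle, a polynomial with $p(0)=1$ and $\max_\Lambda|p|<1$ exists exactly when zero is in the unbounded component of the complement. It can be taken real because $\Lambda$ is symmetric about the real axis.

For (11), we have $\sigma_{\min}(zI-A-E)\geqslant\max(0,\sigma_{\min}(zI-A)-\eta)$ when $\|E\|\leqslant\eta$, with equality for a suitable complex $E$. The real representation of $A+E$ lies within $\eta$ of $A\oplus A$, hence in $\mathcal B$, and is unitarily similar to $(A+E)\oplus(A+\bar E)$. This gives both inclusions. □

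When $\Lambda$ has positive capacity and $\rho_\infty<1$, it is classical that $\rho_\infty=e^{-g(0)}$, where $g$ is the Green function of the unbounded component with pole at infinity.[20]

The schemes of Theorem 2 depend on the family. For the asymptotic rate this knowledge is unnecessary. The following construction is a universal search in the manner of Levin,[21] and is not meant to be practical.

**Corollary 2**

There is a single deterministic method, using only values of $F$, with the following property. For every family and every $r>\rho_\infty$ there is a constant $K$ such that its iterate $u^{(n)}$ after $n$ evaluations satisfies $\|F(u^{(n)})\|\leqslant Kr^n\|F(u_0)\|$ for all admissible $F$, all $u_0$ and all $n$.

*Proof.* Enumerate the pairs formed by a scheme with rational coefficients, with $m_i\geqslant1$ stages, and a rational number $\theta_i\in(0,1)$. Pair $i$ becomes available after $n_i=(m_1+\dots+m_i)^2$ evaluations. Among the available pairs not yet discarded, the method selects one with the least $\theta_i^{1/m_i}$ and runs one cycle. It accepts the result if the residual has been reduced by the factor $\theta_i$. Otherwise it keeps the old point and discards the pair. If there is no pair to select, it spends one idle evaluation.

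The residual never increases, so we may assume $r<1$. Choose $r_1\in(\rho_\infty,r)$. Since the admissible maps share a Lipschitz constant, the worst-case residual factor of a scheme is continuous in its coefficients. By Theorem 2(a), some pair $i$ with $\theta_i^{1/m_i}\leqslant r_1$ is therefore never discarded, for any admissible $F$.

Among the first $n$ evaluations, each cycle has length at most $\sqrt n$, and all the rejected cycles together use at most $\sqrt n$. Hence all but at most $n_i+3\sqrt n+1$ of these evaluations belong to completed, accepted cycles that started after pair $i$ became available. Such cycles gain at least the factor $r_1$ per evaluation. The result follows since $r_1<r$. □

## 4. FINITE DIFFERENCES WITH AN INEXACT RESIDUAL

Rounding errors in $F$ limit the accuracy of difference quotients. This motivates the second-order quotient of Reference 3, and it remains a cause of failure in reduced precision.[22] Suppose that each evaluation returns $\hat F(u)$ with

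$$\|\hat F(u)-F(u)\|\leqslant\varepsilon,$$

where $\varepsilon>0$ is known and the errors are otherwise arbitrary. Only such values are available, and all other operations are exact. We apply the rearrangement with two maps, one for the residuals and one for the difference quotients.

**Theorem 4**

Consider the class (1) and assume that $\rho_k<1$ for some $k$. Then $\sigma=\inf_{A\in\mathcal A}\sigma_{\min}(A)>\eta$. For every $\gamma>1$ there is a deterministic method which, given $r\geqslant\|u_0-u_*\|$, returns a point with

$$\|\hat u-u_*\|\leqslant\gamma\,\frac{\varepsilon}{\sigma-\eta}$$

after at most $K\log(2+r/\varepsilon)$ evaluations. The constant $K$ depends only on $\mathcal A$, $\eta$ and $\gamma$. If $r\geqslant\varepsilon/(\sigma-\eta)$, no method guarantees this bound with $\gamma<1$, whatever its number of evaluations.

*Proof.* Corollary 1 gives $0\notin\Lambda$, that is $\sigma>\eta$. Choose $\eta<\eta_1<\eta_2<\sigma$ with

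$$\frac1{\eta_2-\eta}<\frac{\gamma}{\sigma-\eta},$$

and with $\eta_1$ so close to $\eta$ that some $p\in\mathcal P_k$ still satisfies $\sup\|p(A+E)\|<1$ over $A\in\mathcal A$, $\|E\|\leqslant\eta_1$. We use the family of models formed by the two triples $(A,I,\eta_1I)$ and $(A,I,\eta_2I)$, with $A\in\mathcal A$.

1. We construct a linear program. Let $\|B_a-A\|\leqslant\eta_a$ for $a=1,2$. For $t\geqslant0$ we have $\sigma_{\min}(tB_1+B_2)\geqslant\sigma-\eta_2$. Hence $\sigma_{\min}(tI+B_1^{-1}B_2)$ has a positive lower bound independent of $t$, $A$, $B_1$ and $B_2$. Write $p(z)^l=1-zq(z)$ and $C=q(B_1)B_2$. Then
$$C-B_1^{-1}B_2=-p(B_1)^lB_1^{-1}B_2$$
tends to zero uniformly as $l\to\infty$. For a fixed large $l$, the direct sum of all the matrices $C$ thus has no spectrum on $(-\infty,0]$. As in Corollary 1, there is a polynomial $\tilde p$ with $\tilde p(0)=1$ and $\|\tilde p(C)\|\leqslant1/4$ for all these $C$.

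   We compute $\tilde p(C)x_0$ by the program in the proof of Theorem 2(b), applying $C$ through one call to $B_2$ followed by the calls to $B_1$ needed for $q(B_1)$. The input $x_0$ then has coefficient one in the output and in the arguments of $B_2$, and coefficient zero in the arguments of $B_1$. We rearrange this program by (7) with $\theta=1/2$. By Remark 1 these coefficients are unchanged.

2. We turn the program into a cycle $u\mapsto u^+$ by taking $x_0=u-u_*$. Each argument of the second map is $u_j-u_*$, where $u_j$ is $u$ plus a known combination of earlier answers. We answer with $\hat F(u_j)$, so that $\|\tilde w_j\|\leqslant\eta\|u_j-u_*\|+\varepsilon$. Each argument $s$ of the first map is a known vector. We answer with zero if $s=0$, and otherwise with
$$\frac{\|s\|}{\tau}\Big[\hat F\Big(u+\tau\frac{s}{\|s\|}\Big)-\hat F(u)\Big],\qquad\tau=\frac{2\varepsilon}{\eta_1-\eta}.$$
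This differs from $As$ by at most $(\eta+2\varepsilon/\tau)\|s\|=\eta_1\|s\|$, so the corresponding terms in (8) are non-negative. The output is $u^+-u_*$ with $u^+$ known. Thus (8) yields
$$\|u^+-u_*\|^2+\sum_{a(j)=2}t_j^2\,\phi(\|u_j-u_*\|)\leqslant\tfrac14\|u-u_*\|^2, \tag{12}$$
where $\phi(e)=\eta_2^2e^2-(\eta e+\varepsilon)^2$.

3. The function $\phi$ is convex and vanishes at $e_*=\varepsilon/(\eta_2-\eta)$, with derivative $2\eta_2\varepsilon$ there. Hence
$$\phi(e)\geqslant2\eta_2\varepsilon(e-e_*). \tag{13}$$
Let $S=\sum_{a(j)=2}t_j^2>0$. From (12) and (13),
$$\|u^+-u_*\|^2\leqslant\tfrac14\|u-u_*\|^2+2\eta_2S\varepsilon e_*.$$
After $O(\log(2+r/\varepsilon))$ cycles we therefore have $\|u-u_*\|^2\leqslant K_1\varepsilon^2$, where $K_1$ depends only on $\mathcal A$, $\eta$ and $\gamma$. We run $n$ more cycles and let $\hat u$ be the mean of all their points $u_j$, with weights $t_j^2/(nS)$. Summing (12) over these cycles, and using (13) and the convexity of the norm, we obtain
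$$\|\hat u-u_*\|\leqslant e_*+\frac{K_1\varepsilon}{2\eta_2Sn}.$$
A sufficiently large fixed $n$ gives the stated bound.

4. For the lower bound, take $A\in\mathcal A$. There are $B$ with $\|B-A\|\leqslant\eta$ and a unit vector $v$ with $\|Bv\|=\sigma_{\min}(A)-\eta$. Put $t=\varepsilon/\|Bv\|\leqslant r$ and $u_0=0$. The two admissible maps $B(u-tv)$ and $B(u+tv)$ are both compatible with the answers $\hat F(u)=Bu$. Their zeros are $2t$ apart, so the error is at least $t$ for one of them. We conclude by letting $\sigma_{\min}(A)$ tend to $\sigma$. □

In this class, the limiting accuracy is thus fixed by the errors in the residuals alone. Difference quotients of higher order cannot improve it.

## 5. EXAMPLES

### 5.1. Residuals and algorithms covered

Consider a finite volume residual

$$F(u)=Au+H\Phi(Gu)-f,$$

where $G$ forms the interface states, $H$ sums the fluxes, and the non-linear part $\Phi$ of the flux is scaled to have Lipschitz constant one. By polar decomposition, $F$ obeys the model with $L=(HH^{\mathrm T})^{1/2}$ and $R=(G^{\mathrm T}G)^{1/2}$. The flux need not be differentiable. Whether $\rho_m<1$ must be checked for each problem, and we make no such claim for the aerofoil computations of Reference 3.

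Theorem 1 also applies to programs which evaluate the convective and diffusive terms separately. They may use linear preconditioners, which have $L_a=0$, or resolvents of maximal monotone operators, which obey $(I/2,I,I/2)$.

### 5.2. Computation of the coefficients

Suppose that the family is generated by finitely many models, and take the program $s_j=x_{j-1}$. Both sides of (6) are orthogonally invariant and additive over direct sums, so (6) need only be imposed on the generators. For each generator it is an inequality between quadratic forms in $(x_0,w_1,\dots,w_m)$. It is affine in $(P,\theta^2)$, while $y$ is linear in $p$. A Schur complement turns it into a linear matrix inequality in $(p,P,\theta^2)$.

The infimum of $\theta^2$ under these constraints, with $p\in\mathcal P_m$ and $P\succeq0$, is $\rho_m^2$. Indeed, Lemma 2 gives one inequality, and the other holds because linear maps give trajectories with $D\succeq0$. Nearly optimal non-linear schemes are therefore obtained from one semidefinite programme with $O(m^2)$ unknowns, followed by the perturbation in Lemma 2 and a Cholesky factorization.

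### 5.3. Two families and a limit of the theory

For $A=I$ and $0<\eta<1$, the set $\Lambda$ is the disc of centre $1$ and radius $\eta$, and $\rho_m=\eta^m$. We recover the optimality of the fixed-point iteration for these criteria. Newton's method with full steps may fail in this class. Take the odd scalar function with slope $1+\eta$ on $[-1,1]$ and slope $1-\eta$ elsewhere. If $\eta>1/3$, Newton's method cycles between the points $\pm2\eta/(1-\eta)$.

Next let $\mathcal A$ be generated by the cyclic shift of order $n\geqslant3$. Every map satisfying (1) has a unique zero when $\eta<1$. The set $\Lambda$ consists of the closed discs of radius $\eta$ about the $n$th roots of unity. By Corollary 1, the class can be solved with a number of evaluations independent of the dimension if and only if $\eta<\sin(\pi/n)$.

The ball cannot be replaced by an arbitrary convex set of Jacobians. For symmetric Jacobians with spectrum in $[1,\kappa]$, the optimal asymptotic factor for linear systems is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For the corresponding non-linear systems, Drori and Taylor[23] showed that deterministic methods using values of $F$ cannot improve on the larger factor $1-1/\sqrt\kappa$.

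## 6. CONCLUSIONS

For maps whose Jacobians lie in a ball from a given family, the dimension-independent worst-case cost of a matrix-free solution is exactly that of the linear systems in the family. Every residual polynomial can be realized by an explicit multistage scheme which keeps its linear bound, up to an arbitrarily small loss, globally and without differentiability. For Lipschitz perturbations of linear maps, the pseudospectrum decides whether such a solution is possible and at what rate. When it is possible, first-order differences come arbitrarily close to the best limiting accuracy.

Two questions remain open. Unlike GMRES, our schemes need prior information to be optimal for a given $m$, and the method which avoids it is optimal only asymptotically. The true cost of this adaptation is unknown. We also do not know whether the equality of Theorem 3 persists when the final residual is compared with the initial error.
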